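# Error estimates of arbitrary order for Runge–Kutta schemes of optimal control problems with Hessenberg DAEs of any index

Claude

*Autonomous unpublished manuscript*

**Abstract**
We derive error estimates for Runge–Kutta schemes applied, without index reduction, to optimal control problems with Hessenberg differential–algebraic equations (DAEs) of any index $m+1$. The problems have smooth data, a free endpoint, no inequality constraints, and a continuous local solution satisfying a coercivity condition. The schemes have positive weights and classical order $p$, and satisfy the simplifying conditions $C(q)$, $q\ge m$, and $D(r)$. For $m\ge1$ they are stiffly accurate with an invertible coefficient matrix. If the terminal cost satisfies a compatibility condition, then after a local post-processing the states, control and multipliers converge at the grid points with order $\min\{p,\,2(q+1-m),\,2(r+1)\}$. The condition is void for index 1 and 2. For higher index it can always be met by modifying the cost without changing the continuous problem. In particular, the $s$-stage Radau IIA scheme has order $2s-1$ for index 2. For index at least 2 the order is sharp for every such scheme. Without compatibility we obtain order one, which is sharp for the control at index 3.

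**Keywords** Optimal control · Differential–algebraic equation · Higher index · Runge–Kutta schemes · Superconvergence

**Mathematics Subject Classification** 49K15 · 49M25 · 65L06 · 65L80

## 1 Introduction

Constrained mechanical systems and many other models lead to optimal control problems with DAEs of index 2 or higher. Such problems are commonly solved by applying an implicit Runge–Kutta scheme to the DAE and optimizing over all stage values. The accuracy of the result does not follow from the theory of initial value problems, because the optimizer may exploit the discretization error.

For problems with ordinary differential equations (ODEs), Hager [9] obtained estimates up to order four, and Dontchev et al. [4] treated second order schemes with control constraints. Bonnans and Laurent-Varin [3] derived the conditions for higher orders from the theory of symplectic partitioned schemes (see also Sanz-Serna [18]). Flaig [7] examined these conditions for the classical implicit families.

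For DAEs without optimization, Runge–Kutta schemes up to index 3 are analyzed by Hairer et al. [10] and Jay [13]. Ascher and Petzold [1] use projections to restore superconvergence, and Jay [14] studies symplectic schemes for constrained Hamiltonian systems. Biehn et al. [2] and Engelsone et al. [6] discuss why higher index constraints behave differently in optimization and in simulation.

For nonlinear control problems with index 2 DAEs, Martens and Gerdts [16, 17] proved convergence of the implicit Euler scheme, also in the presence of inequality constraints. Their tool is an index reduction of the discrete problem. Martens [15, Theorem 1] proved estimates of order two and three for Runge–Kutta schemes and index 1. He left the index 2 case open, the obstacle being a mismatch between the discrete and the continuous necessary conditions. We are not aware of estimates beyond order one for general nonlinear problems of index at least 2.

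We consider the problem

$$
\text{Minimize }\ \varphi(x(1))\quad\text{subject to}\quad \dot x=f(x,w),\quad 0=g(x,w),\quad x(0)=x^0 \tag{OCP}
$$

on $[0,1]$. Here $x\in W_{1,\infty}^{n_x}$ is the differential state, $w=(y,u)\in L_\infty^{n_y}\times L_\infty^{n_u}$ collects the algebraic state and the control, and $g$ has values in $\mathbb R^{n_y}$. The index is denoted by $m+1$. For $m=0$ no structure is imposed. For $m\ge1$ the DAE is in Hessenberg form, i.e., $x=(x_{[1]},\dots,x_{[m]})$ and

$$
\dot x_{[1]}=f_{[1]}(x,w),\qquad \dot x_{[l]}=f_{[l]}(x_{[l-1]},\dots,x_{[m]}),\quad 2\le l\le m,\qquad 0=g(x_{[m]}). \tag{1}
$$

Let $g_0:=g$ and $g_{l+1}:=g_l'f$ for $l<m$. By induction, $g_l$ depends only on $x_{[m-l]},\dots,x_{[m]}$ for $l<m$, and for $m\ge1$

$$
g_m(x,w)-g_m(x,\bar w)=\Delta(x)\big(f_{[1]}(x,w)-f_{[1]}(x,\bar w)\big),\qquad
\Delta:=\frac{\partial g}{\partial x_{[m]}}\frac{\partial f_{[m]}}{\partial x_{[m-1]}}\cdots\frac{\partial f_{[2]}}{\partial x_{[1]}}. \tag{2}
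$$

The function $\gamma:=(g_0,\dots,g_{m-1})$ vanishes along feasible trajectories. In particular, $\gamma(x^0)=0$.

Let $h=1/N$, and let $A=(a_{jk})$, $b=(b_j)$ and $c=A\mathbf 1$ be the coefficients of an $s$-stage scheme. As in [15], the algebraic state is discretized like a control:

$$
\begin{aligned}
\text{Minimize }\ \varphi(x_N)\quad\text{subject to}\quad x_{i+1}&=x_i+h\sum_{k=1}^s b_kf(z_i^k,w_i^k),&x_0&=x^0,\\
z_i^j&=x_i+h\sum_{k=1}^s a_{jk}f(z_i^k,w_i^k),&0&=g(z_i^j,w_i^j),
\end{aligned}\tag{DOCP}
$$

where $i=0,\dots,N-1$ and $j=1,\dots,s$. Our aim is to extend the error estimates of [15] to every index and to arbitrarily high order. For $m=0$ one can eliminate $y$ and appeal to the ODE theory, so the contribution lies in the case $m\ge1$.

Section 2 contains the necessary conditions, and Sect. 3 the assumptions and the main result, Theorem 1. In Sect. 4 we carry the discrete index reduction of [16] over to Runge–Kutta schemes and arbitrary index. It serves only the analysis and does not alter (DOCP). Theorem 1 is proved in Sect. 5, and Sect. 6 shows that it is sharp. The expansion behind the index reduction is given in Appendix 1.

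**Notation** Smooth means $C^\infty$. Jacobians are denoted by a prime or by $\partial_x,\partial_w$, and $[t]$ indicates evaluation along the solution. Generic constants $\Gamma>0$ and the constants in $O(\cdot)$, which refers to the maximum norm, are independent of $h$ and of all grid indices. We put $t_i=ih$, $t_i^j=t_i+c_jh$, and identify functions of $t$ with their values at the points $t_i^j$. Nonlinear functions act stage by stage, and powers of vectors are taken componentwise. Further, $\mathbf 1=(1,\dots,1)^\top$ and $e_s=(0,\dots,0,1)^\top$. For $m=0$, objects indexed by $l=0,\dots,m-1$ are empty.

## 2 Necessary conditions

Replacing $g$ by $g_m$ in (OCP) gives an index 1 problem with the same feasible set. We introduce the Hamilton functions

$$
\mathcal H(x,w,\lambda,\mu):=\lambda^\top f+\mu^\top g,\qquad \bar{\mathcal H}(x,w,\lambda,\eta):=\lambda^\top f+\eta^\top g_m .
$$

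Under the smoothness and index assumptions of Sect. 3, a local solution $(\hat x,\hat w)$ has multipliers $(\bar\lambda,\hat\eta)$ with

$$
\dot{\bar\lambda}=-\nabla_x\bar{\mathcal H}[t],\qquad 0=\nabla_w\bar{\mathcal H}[t],\qquad \bar\lambda(1)=\nabla\varphi(\hat x(1)) \tag{3}
$$

(cf. [8, Theorem 3.4.3]). The discrete conditions resemble instead the system

$$
\dot x=f,\qquad 0=g,\qquad \dot\lambda=-\nabla_x\mathcal H,\qquad 0=\nabla_w\mathcal H, \tag{4}
$$

whose solutions we call *extremals*.

We need the scheme on every interval $[t_n,1]$, $0\le n<N$. For *stage functions* $v=(v_i^j)$, $n\le i<N$, define

$$
\mathcal Qv:=h\sum_{i=n}^{N-1}\sum_j b_jv_i^j,\qquad
(\mathcal Iv)_i^j:=h\sum_{i'=n}^{i-1}\sum_k b_kv_{i'}^k+h\sum_k a_{jk}v_i^k .
$$

If all $b_j>0$, then $\langle v,\tilde v\rangle:=\mathcal Q(v^\top\tilde v)$ is a scalar product, and the adjoint of $\mathcal I$ is

$$
(\mathcal I^*v)_i^j=h\sum_{i'=i+1}^{N-1}\sum_k b_kv_{i'}^k+h\sum_k\frac{b_ka_{kj}}{b_j}v_i^k .
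$$

Note that this expression does not depend on $n$. With initial value $x$ at $t_n$, the scheme reads

$$
z=x+\mathcal If(z,w),\qquad x_N=x+\mathcal Qf(z,w). \tag{5}
$$

For small $h$ and $(x,w)$ in a fixed small ball around $(\hat x(t_n),\hat w)$ in the maximum norm, this determines $z$ near $\hat x$, and hence $x_N$, as functions of $(x,w)$. Given a stage function $\mu$, define $\nu$ and $\lambda_i$ by

$$
\nu=\lambda_N+\mathcal I^*\nabla_x\mathcal H,\qquad
\lambda_i=\lambda_{i+1}+h\sum_j b_j(\nabla_x\mathcal H)_i^j,\qquad \lambda_N=\nabla\varphi(x_N), \tag{6}
$$

where $\mathcal H$ is evaluated at $(z,w,\nu,\mu)$. If $\xi=\xi_n+\mathcal Iv$ and $\xi_N=\xi_n+\mathcal Qv$, then testing the first equation with $v$ gives

$$
\lambda_N^\top\xi_N+\langle\mu,\partial_xg\,\xi\rangle=\lambda_n^\top\xi_n+\langle\nu,v-\partial_xf\,\xi\rangle .
$$

We apply this to the first and second derivatives of (5). For $\ell(x,w):=\varphi(x_N)+\langle\mu,g(z,w)\rangle$ we obtain

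$$
\nabla_x\ell=\lambda_n,\qquad \nabla_w\ell=\nabla_w\mathcal H, \tag{7}
$$

$$
\nabla^2_{ww}\ell[\omega,\omega]=\xi_N^\top\nabla^2\varphi(x_N)\xi_N+\big\langle(\xi,\omega),\nabla^2_{(x,w)}\mathcal H\,(\xi,\omega)\big\rangle, \tag{8}
$$

where $\xi,\xi_N$ are the derivatives of $z,x_N$ with respect to $w$ in the direction $\omega$. Thus the necessary conditions for (DOCP) are (6) and $\nabla_w\mathcal H=0$ with $n=0$. This is the transformed adjoint system of [9, 15].

## 3 Assumptions and main theorem

The following assumptions hold throughout.

(*Smoothness*) (OCP) has a local solution $(\hat x,\hat w)$ with continuous $\hat w$. The functions $f,g$ are smooth near its trajectory, and $\varphi$ is smooth near $\hat x(1)$.

(*Index $m+1$*) If $m\ge1$, the DAE has the form (1). The matrix $\partial_yg_m[t]$ is non-singular for all $t\in[0,1]$.

(*Coercivity*) There is $\beta>0$ such that

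$$
\mathcal P(\xi,\omega):=\xi(1)^\top\nabla^2\varphi[1]\xi(1)+\int_0^1(\xi,\omega)^\top\nabla^2_{(x,w)}\bar{\mathcal H}[t](\xi,\omega)\,dt\ \ge\ \beta\|\omega_u\|_{L_2}^2
$$

for all $\xi\in W_{1,2}$ and $\omega=(\omega_y,\omega_u)\in L_2$ with

$$
\dot\xi=\partial_xf[t]\xi+\partial_wf[t]\omega,\qquad \xi(0)=0,\qquad 0=\partial_xg_m[t]\xi+\partial_wg_m[t]\omega .
$$

(*Scheme*) The scheme has classical order $p\ge1$ and weights $b_j>0$. For some $q\ge\max\{m,1\}$, some $r\ge0$ and all $j$,

$$
C(q):\ \sum_k a_{jk}c_k^{l-1}=\frac{c_j^l}{l},\ \ 1\le l\le q,\qquad
D(r):\ \sum_k b_kc_k^{l-1}a_{kj}=\frac{b_j(1-c_j^l)}{l},\ \ 1\le l\le r .
$$

If $m\ge1$, then $A$ is invertible and the scheme is stiffly accurate, i.e., $a_{sk}=b_k$ for all $k$.

The coercivity condition is that of [15] for the equivalent index 1 problem. It implies the Legendre–Clebsch condition, so that

$$
K(t):=\begin{pmatrix}\nabla^2_{ww}\bar{\mathcal H}[t]&\partial_wg_m[t]^\top\\ \partial_wg_m[t]&0\end{pmatrix}
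$$

is non-singular on $[0,1]$ (cf. [15, Remark 2(ii)]).

Next we construct the post-processing. Let $X=(x,\lambda)$ be close to $(\hat x(t),\bar\lambda(t))$. By the implicit function theorem, the equations

$$
g_m(x,w)=0,\qquad \nabla_w\bar{\mathcal H}(x,w,\lambda,\eta)=0 \tag{9}
$$

have exactly one solution with $w$ near $\hat w(t)$. We denote it by $(w,\eta)=(W(X),\zeta_{m-1}(X))$. If the trajectory intersects itself, the branch is selected by $t$.

For $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in\mathbb R^{mn_y}$ we call $X^\sigma:=(x,\lambda+\gamma'(x)^\top\sigma)$ a *shift* of $X$. Since $\partial_wf^\top\gamma'^\top\sigma=\partial_wg_m^\top\sigma_{m-1}$, a pair $(w,\eta)$ solves (9) at $X$ if and only if $(w,\eta-\sigma_{m-1})$ solves (9) at $X^\sigma$. Hence $W$ and $\zeta_{m-1}$ are smooth on an open set that is invariant under all shifts. On this set, let $F(X)$ be the value of $(f,-\nabla_x\bar{\mathcal H})$ at the solution of (9), and let $\Phi_t$ be the flow of $F$. As $(\hat x,\bar\lambda)$ solves $\dot X=F(X)$, the solution is smooth and extends slightly beyond $[0,1]$. We define

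$$
\zeta_{l-1}:=-\zeta_l'F\quad(l=m-1,\dots,0),\qquad \zeta:=(\zeta_0,\dots,\zeta_{m-1}),\qquad M:=\zeta_{-1},\qquad \Lambda(X):=X^{\zeta(X)} .
$$

The next lemma is a form of the classical relation between direct and indirect adjoining of state constraints (cf. [12]).

**Lemma 1** *(i) We have $W(X^\sigma)=W(X)$, $M(X^\sigma)=M(X)$ and $\zeta(X^\sigma)=\zeta(X)-\sigma$, and $\Phi_t(X^\sigma)$ is a shift of $\Phi_t(X)$. In particular, $\Lambda(X^\sigma)=\Lambda(X)$, $\zeta\circ\Lambda=0$ and $\partial_\lambda\zeta\,\gamma'^\top=-I$.*

*(ii) If $\dot X=F(X)$ and $\gamma(x(1))=0$, then $\Lambda(X)$, $w=W(X)$ and $\mu=M(X)$ form an extremal.*

*Proof* The case $m=0$ is trivial. Let $X=(x,\lambda)$ solve $\dot X=F(X)$, with $(w,\eta)$ from (9), and let $\tilde\lambda=\lambda+\gamma'(x)^\top\sigma$ for a smooth function $\sigma(t)$. From $\frac{d}{dt}g_l'(x)=\partial_xg_{l+1}-g_l'\partial_xf$ we get

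$$
\begin{aligned}
\dot{\tilde\lambda}&=-\partial_xf^\top\tilde\lambda-\partial_xg_m^\top(\eta-\sigma_{m-1})+\sum_{l=1}^{m-1}g_l'^\top(\dot\sigma_l+\sigma_{l-1})+g'^\top\dot\sigma_0,\\
0&=\partial_wf^\top\tilde\lambda+\partial_wg_m^\top(\eta-\sigma_{m-1}).
\end{aligned}
$$

If $\dot\sigma_0=0$ and $\dot\sigma_l=-\sigma_{l-1}$, with arbitrary initial value, then $X^\sigma$ again solves $\dot X=F(X)$. Applying $-d/dt$ repeatedly to $\zeta_{m-1}(X^\sigma)=\zeta_{m-1}(X)-\sigma_{m-1}$ proves (i).

For (ii), take $\sigma=\zeta(X)$. Then $\sigma_{m-1}=\eta$, $\dot\sigma_l=-\sigma_{l-1}$ and $\dot\sigma_0=-\mu$, which gives the last two equations in (4). Finally, $\frac{d}{dt}g_l=g_{l+1}$, $g_m=0$ and $\gamma(x(1))=0$ imply $\gamma(x)\equiv0$. □

We set $\hat X=(\hat x,\hat\lambda):=\Lambda(\hat x,\bar\lambda)$ and $\hat\mu:=M(\hat X)$. These are the multipliers of (OCP) in its original form: they satisfy (4), and $\hat\lambda(1)-\nabla\varphi[1]$ lies in the range of $\gamma'[1]^\top$. With $J(x,\lambda):=(\lambda,-x)$, the post-processing is

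$$
\Psi(X):=\Lambda\Big(\Lambda(X)+J\,\zeta'(\Lambda(X))^\top\gamma(x)\Big). \tag{10}
$$

Evaluating $\Psi$ requires only solutions of (9) and derivatives of $f$ and $g$. The map is invariant under shifts and fixes $\hat X(t)$. It is a counterpart, for state and adjoint together, of the projections in [1]. The last condition concerns the cost and is assumed only where stated.

(*Compatibility*) $\zeta_l(x,\nabla\varphi(x))=0$ for $l=1,\dots,m-1$ and all $x$ near $\hat x(1)$ with $\gamma(x)=0$.

This condition is void for index 1 and 2. We can now state the main result.

**Theorem 1** *Let the smoothness, index, coercivity and scheme assumptions hold. Then, for sufficiently small $h$, (DOCP) has a strict local minimizer $((x_i),z_h,w_h)$ with unique multipliers $((\lambda_i),\nu_h,\mu_h)$ such that the points $\tilde X_i:=\Psi(x_i,\lambda_i)$ are well defined and*

$$
\max_{i,j}\Big(|z_i^j-\hat x(t_i^j)|+|w_i^j-\hat w(t_i^j)|\Big)\le\Gamma h^\rho, \tag{11}
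$$

$$
|\varphi(x_N)-\varphi(\hat x(1))|+\max_{0\le i\le N}\Big(|\tilde X_i-\hat X(t_i)|+|W(\tilde X_i)-\hat w(t_i)|+|M(\tilde X_i)-\hat\mu(t_i)|\Big)\le\Gamma h^\kappa . \tag{12}
$$

*The exponents are as follows.*

*(a) In general, $\rho=\kappa=1$.*

*(b) If compatibility holds, in particular if the index is 1 or 2, then*

$$
\rho=\min\{p,\ q+1-m,\ r+1\},\qquad \kappa=\min\{p,\ 2\rho\}.
$$

Table 1 lists the orders for three families of schemes. The values of $p,q,r$ are taken from [11, Sect. IV.5].

**Table 1** The order $\kappa$ in Theorem 1(b)

| Scheme | $(p,q,r)$ | Index 1 | Index 2 | Index $m+1\ge3$ |
|---|---|---|---|---|
| Gauss | $(2s,s,s)$ | $2s$ | not covered | not covered |
| Radau IIA | $(2s-1,s,s-1)$ | $2s-1$ | $2s-1$ | $2(s+1-m)$ if $s\ge m$ |
| Lobatto IIIC | $(2s-2,s-1,s-1)$ | $2s-2$ | $2s-2$ | $2(s-m)$ if $s>m$ |

**Remark 1** (i) *Compatibility can always be arranged.* Adding a smooth term $\gamma(x)^\top\psi(x)$ to $\varphi$ does not change the objective of (OCP) on the feasible set. By Lemma 1 it only shifts $\bar\lambda$, so $W,\zeta,M,\Psi,\hat X$ and $\hat\mu$ stay the same. Coercivity is also preserved: for bounded directions, which are dense, $\mathcal P$ is the second derivative of the objective along a feasible curve. Now take

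$$
\tilde\varphi(x):=\varphi(x)+\gamma(x)^\top\zeta(x,\nabla\varphi(x)). \tag{13}
$$

If $\gamma(x)=0$, then $(x,\nabla\tilde\varphi(x))=\Lambda(x,\nabla\varphi(x))$, and hence $\zeta(x,\nabla\tilde\varphi(x))=0$. So part (b) applies for every index once $\tilde\varphi$ is used in (DOCP).

(ii) For index 2 we have $\gamma(x_i)=g(x_i)=0$. Thus $\Psi$ changes only $\lambda_i$, and the computed states $x_i$ themselves have order $\kappa$.

(iii) For index 1, $\Psi$ is the identity and $W,M$ are the functions used in [15]. With $d_j=\sum_kb_ka_{kj}$, every scheme of order three satisfies

$$
\sum_jb_j\Big(\frac{d_j}{b_j}-1+c_j\Big)^2=\sum_j\frac{d_j^2}{b_j}-\frac13 .
$$

The extra third order condition $\sum_jd_j^2/b_j=1/3$ of [9, 15] is therefore equivalent to $D(1)$. Hence we recover the orders of [15, Theorem 1] for the same schemes. That theorem also bounds difference quotients and needs only finitely many derivatives. We do not pursue these two refinements.

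## 4 Convergence theorem and abstract setting

We use a standard quantitative inverse function theorem (compare [9, Proposition 5.1]).

**Proposition 2** *Let $\mathcal T$ be a continuously differentiable map from the closed ball of radius $\delta$ around $\bar\Xi$ in a Banach space into that space. Suppose that $\|\mathcal T'(\bar\Xi)^{-1}\|\le\vartheta$, that $\|\mathcal T'(\Xi)-\mathcal T'(\bar\Xi)\|\le1/(2\vartheta)$ on the ball, and that $\|\mathcal T(\bar\Xi)\|\le\delta/(2\vartheta)$. Then $\mathcal T$ has exactly one zero $\Xi_h$ in the ball, and $\|\Xi-\Xi_h\|\le2\vartheta\|\mathcal T(\Xi)\|$ for every $\Xi$ in the ball.*

Indeed, $\Xi\mapsto\Xi-\mathcal T'(\bar\Xi)^{-1}\mathcal T(\Xi)$ maps the ball into itself with Lipschitz constant $1/2$.

For stage functions let $\|v\|_\theta:=(\mathcal Q|v|^\theta)^{1/\theta}$ if $1\le\theta<\infty$, and let $\|v\|_\infty$ be the maximum norm. For vectors all these norms mean the Euclidean norm, and for tuples we take the maximum over the components. We call a family of maps $S$, indexed by $h$ and $n$, *uniformly smooth* if $\|S\|_\infty\le\Gamma$ and, for each $k\ge1$,

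$$
\|S^{(k)}[v_1,\dots,v_k]\|_\theta\le\Gamma_k\prod_{l=1}^k\|v_l\|_{\theta_l}\qquad\text{whenever }\ \frac1\theta=\sum_{l=1}^k\frac1{\theta_l}\le1 .
$$

This property is preserved under composition. By Hölder's inequality, it holds for maps that apply a fixed smooth function, on a compact set, to the values in a bounded number of consecutive steps. It also holds for $\mathcal I$ and $\mathcal Q$, which are bounded from $\|\cdot\|_1$ to $\|\cdot\|_\infty$.

The map $(x,w)\mapsto z$ defined by (5) is uniformly smooth as well. To see this, differentiate (5) $k$ times. Then $(I-\mathcal I\partial_xf)z^{(k)}$ equals $\mathcal I$ applied to terms containing only lower derivatives of $z$, plus the variation of $x$ if $k=1$. The inverse of $I-\mathcal I\partial_xf$ is bounded in $\|\cdot\|_\infty$ by the discrete Gronwall lemma, so the claim follows by induction. The grid values $x_i$ are then uniformly smooth too.

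For a uniformly smooth scalar function $S$ on a convex set, duality gives

$$
\|\nabla^2S(\Theta)v\|_\theta\le\Gamma\|v\|_\theta,\qquad
\|(\nabla^2S(\Theta)-\nabla^2S(\tilde\Theta))v\|_\theta\le\Gamma\|\Theta-\tilde\Theta\|_\infty\|v\|_\theta,\qquad\theta\in\{2,\infty\}. \tag{14}
$$

For $m\ge1$, stiff accuracy gives $c_s=1$ and shows that $\mathcal D:=\mathcal I^{-1}$ is the local operator

$$
(\mathcal Dv)_i=h^{-1}A^{-1}\big(v_i-\mathbf 1v_{i-1}^s\big),\qquad v_{n-1}^s:=0 . \tag{15}
$$

We apply it $m$ times to the constraint, after subtracting a Taylor polynomial:

$$
G(x,w):=\mathcal D^m\big(g(z,w)-\Pi\gamma(x)\big),\qquad \Pi\sigma:=\sum_{l=0}^{m-1}\frac{(t-t_n)^l}{l!}\sigma_l .
$$

For $m=0$ this means $G=g(z,w)$. For $n=0$, the algebraic constraints of (DOCP) are equivalent to $G(x^0,w)=0$. The following lemma, proved in Appendix 1, shows that they are a small perturbation of index 1 constraints, however much $w$ oscillates from stage to stage.

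**Lemma 2** *We have $G(x,w)=g_m(z,w)+hR(x,w)$ with a uniformly smooth map $R$.*

Let $\Theta=(x,w,\eta,\alpha)$, where the stage function $\eta$ and the parameter $\alpha\in\mathbb R^{n_x}$ range over fixed, sufficiently large balls. We define

$$
L(\Theta):=\varphi(x_N)+\alpha^\top x_N+\langle\eta,G(x,w)\rangle,\qquad
\mathcal L(\Theta):=\varphi(x_N)+\alpha^\top x_N+\langle\eta,\mathcal D^mg(z,w)\rangle .
$$

By Lemma 2, $L$ is uniformly smooth. If $\eta=(\mathcal I^*)^m\mu$, then $\mathcal L$ is the function $\ell$ of Sect. 2 for the cost $\varphi(x)+\alpha^\top x$. Moreover,

$$
\mathcal L(\Theta)=L(\Theta)+(\Sigma\eta)^\top\gamma(x),\qquad (\Sigma\eta)_l:=\mathcal Q\Big(\frac{(t-t_n)^l}{l!}\mu\Big). \tag{16}
$$

The vector $\Sigma\eta$ is linear in $\eta$ and is bounded whenever $\mu$ is bounded. We will apply Proposition 2, with $n=0$, to

$$
\mathcal T(w,\eta):=\nabla_{(w,\eta)}L(x^0,w,\eta,0).
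$$

The zeros of $\mathcal T$ correspond, through $\eta=(\mathcal I^*)^m\mu$, to the Karush–Kuhn–Tucker points of (DOCP).

## 5 Proof of the main theorem

We first estimate the consistency error.

**Lemma 3** *(i) We have $\nabla L(\hat x(t_n),\hat w,\hat\eta,0)=(\bar\lambda(t_n),0,0,\hat x(1))+O(h)$.*

*(ii) Let $(x,w,\lambda,\mu)(t;\varepsilon)$ be a smooth family of extremals, defined for $t$ in a neighborhood of $[0,1]$ and equal to $(\hat x,\hat w,\hat\lambda,\hat\mu)$ at $\varepsilon=0$. Put $\alpha(\varepsilon):=\lambda(1;\varepsilon)-\nabla\varphi(x(1;\varepsilon))$ and*

$$
\begin{aligned}
\Theta(\varepsilon)&:=\big(x(t_n;\varepsilon),\ w(\cdot;\varepsilon),\ (\mathcal I^*)^m\mu(\cdot;\varepsilon),\ \alpha(\varepsilon)\big),\\
E(\varepsilon)&:=\nabla\mathcal L(\Theta(\varepsilon))-\big(\lambda(t_n;\varepsilon),0,0,x(1;\varepsilon)\big).
\end{aligned}
$$

*Then, with $\rho$ as in Theorem 1(b),*

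$$
\|E(0)\|_\infty+\|E'(0)\|_\infty\le\Gamma h^\rho,\qquad |\langle E(0),\Theta'(0)\rangle|\le\Gamma h^p .
$$

*Proof* For smooth $\psi$, Taylor expansion and the scheme assumptions give

$$
\mathcal Q\psi=\int_{t_n}^1\psi+O(h^p),\qquad
\mathcal I\psi=\int_{t_n}^t\psi+O(h^{\min\{p,q+1\}}),\qquad
\mathcal I^*\psi=\int_t^1\psi+O(h^{\min\{p,r+1\}}). \tag{17}
$$

(i) By Lemma 2 we may replace $G$ by $g_m(z,w)$ at the cost of $O(h)$. Then (6) and (7) apply with $\bar{\mathcal H}$ in place of $\mathcal H$. By (17) and Gronwall's lemma, $z=\hat x+O(h)$ and $\nu=\bar\lambda+O(h)$. The claim follows from (3).

(ii) Insert the extremals into (5) and (6), the latter for the cost $\varphi(x)+\alpha(\varepsilon)^\top x$. The defects and their $\varepsilon$-derivatives are bounded by (17). Gronwall's lemma, applied to these equations and their $\varepsilon$-derivatives, yields

$$
z-x(\cdot;\varepsilon)=O(h^{\min\{p,q+1\}}),\qquad \nu-\lambda(\cdot;\varepsilon)=O(h^\rho).
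$$

The same bounds hold for the errors in $x_N$ and $\lambda_n$, respectively, and for all first $\varepsilon$-derivatives. By (7), this proves the first estimate for the $x$-, $w$- and $\alpha$-components of $E$.

The $\eta$-component is $\mathcal D^mg(z,w)$. It equals $G$ because $\gamma(x(t_n;\varepsilon))=0$. For $m=0$ the estimate is immediate. For $\rho=1$ it follows from Lemma 2, since $g_m$ vanishes along extremals. In the remaining case we have $m\ge1$ and $r\ge1$. Stiff accuracy and $C(q)$ give $b^\top c^{l-1}=1/l$ for $l\le q$. Evaluating $b^\top Ac^{q-1}$ once by $C(q)$ and once by $D(1)$ gives $b^\top c^q/q=1/q-b^\top c^q$, that is,

$$
b^\top c^q=\frac1{q+1}. \tag{18}
$$

Hence the error of $\mathcal I$ in (17) is $O(h^{q+1})$, and so are $g(z,w)$ and its $\varepsilon$-derivative. By (15), applying $\mathcal D^m$ leaves $O(h^{q+1-m})$.

For the second estimate, note that

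$$
\mathcal L(\Theta(\varepsilon))=\varphi(x_N)+\alpha(\varepsilon)^\top x_N+v_N, \tag{19}
$$

where $(x_N,v_N)$ results from applying the scheme to the ODE

$$
\dot x=f(x,w(t;\varepsilon)),\qquad \dot v=\mu(t;\varepsilon)^\top g(x,w(t;\varepsilon))
$$

with initial value $(x(t_n;\varepsilon),0)$. The exact solution is $(x(\cdot;\varepsilon),0)$. Differentiating the scheme with respect to $\varepsilon$ gives the same scheme for the variational equation, which also has order $p$. With $\xi:=\partial_\varepsilon x(\cdot;0)$ we conclude that

$$
\langle\nabla\mathcal L(\Theta(0)),\Theta'(0)\rangle=\hat\lambda(1)^\top\xi(1)+\alpha'(0)^\top\hat x(1)+O(h^p).
$$

By (4), the time derivative of $\hat\lambda^\top\xi$ is $-\hat\mu^\top\partial_\varepsilon[g(x,w)]_{\varepsilon=0}=0$. Hence $\hat\lambda(1)^\top\xi(1)=\hat\lambda(t_n)^\top\xi(t_n)$, which proves the claim. □

With Lemma 2 at hand, stability can be shown along the lines of [4, 9].

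**Lemma 4** *For small $h$, the inverse of $\mathcal T'(\hat w,\hat\eta)$ exists and is uniformly bounded in $\|\cdot\|_\infty$. At $(x^0,\hat w,\hat\eta,0)$, the operator $\partial_wG$ has a right inverse that is uniformly bounded in $\|\cdot\|_2$, and*

$$
\nabla^2_{ww}L[\omega,\omega]+\Gamma\|\partial_wG\,\omega\|_2^2\ge\Gamma^{-1}\|\omega\|_2^2\qquad\text{for all }\omega . \tag{20}
$$

*Proof* We use Lemma 2, formula (8) for $\bar{\mathcal H}$, and the proof of Lemma 3(i). Up to an operator of norm $O(h)$ in both $\|\cdot\|_2$ and $\|\cdot\|_\infty$, $\mathcal T'(\hat w,\hat\eta)$ is the symmetric operator with quadratic form

$$
(\omega,\chi)\mapsto\xi_N^\top\nabla^2\varphi[1]\xi_N+\big\langle(\xi,\omega),\nabla^2_{(x,w)}\bar{\mathcal H}[t](\xi,\omega)\big\rangle+2\big\langle\chi,\partial_xg_m[t]\xi+\partial_wg_m[t]\omega\big\rangle. \tag{21}
$$

Here $\xi,\xi_N$ solve the linearized scheme, so $\|\xi\|_\infty+|\xi_N|\le\Gamma\|\omega\|_1$.

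Given $v$, set $\omega_u=0$, solve $\partial_xg_m\xi+\partial_yg_m\omega_y=v$ for $\omega_y$, and insert the result into the linearized scheme. Gronwall's lemma gives $\|\omega\|_2\le\Gamma\|v\|_2$. A Neumann series removes the $O(h)$ term and yields the right inverse. The same elimination works for the continuous linearized system. It also shows that coercivity holds with $\|\omega\|_{L_2}$ in place of $\|\omega_u\|_{L_2}$, for a smaller $\beta$.

Now let $\partial_wG\,\omega=0$ and $\|\omega\|_2=1$. Split $[t_i,t_{i+1}]$ into intervals of lengths $b_1h,\dots,b_sh$, and let $\tilde\omega$ equal $\omega_i^j$ on the $j$-th one. Then $\|\tilde\omega\|_{L_2}=1$. Let $\tilde\xi$ solve the linearized ODE with input $\tilde\omega$ and $\tilde\xi(0)=0$. Both the values $\tilde\xi(t_i)$ and the grid values of the linearized scheme satisfy

$$
\xi_{i+1}=\xi_i+h\,\partial_xf[t_i]\xi_i+h\sum_jb_j\partial_wf[t_i]\omega_i^j+O\Big(h^2+h^2\sum_jb_j|\omega_i^j|\Big).
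$$

They therefore differ by $O(h)$. Within one step, both $\tilde\xi$ and $\xi$ vary by $O(h^{1/2})$. Consequently,

$$
\nabla^2_{ww}L[\omega,\omega]=\mathcal P(\tilde\xi,\tilde\omega)+O(h^{1/2}),\qquad
\|\partial_xg_m\tilde\xi+\partial_wg_m\tilde\omega\|_{L_2}=O(h^{1/2}).
$$

A correction of $\tilde\omega_y$ of size $O(h^{1/2})$ in $L_2$ removes the last residual. Coercivity then gives $\nabla^2_{ww}L[\omega,\omega]\ge\beta/2$ for small $h$. Splitting an arbitrary $\omega$ by means of the right inverse proves (20). Coercivity on the kernel and the bounded right inverse also imply that the saddle point operator $\mathcal T'(\hat w,\hat\eta)$ has a uniformly bounded inverse in $\|\cdot\|_2$.

Finally, the terms of (21) without $\xi$ or $\xi_N$ represent multiplication by $K(t)$. The other terms define an operator that is bounded from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. If $\mathcal T'(\hat w,\hat\eta)v=\tilde v$, we obtain

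$$
\|v\|_\infty\le\Gamma\big(\|\tilde v\|_\infty+\|v\|_1+h\|v\|_\infty\big).
$$

Since $\|v\|_1\le\|v\|_2\le\Gamma\|\tilde v\|_\infty$, the assertion follows. □

To gain the order $2\rho$ at the grid points we use a duality argument, as Douglas and Dupont [5] did for Galerkin methods. The dual solutions are provided by the next lemma.

**Lemma 5** *Suppose that*

$$
\zeta(x,\nabla\varphi(x))=0\quad\text{for all $x$ near $\hat x(1)$ with }\gamma(x)=0. \tag{22}
$$

*Then there are finitely many families as in Lemma 3(ii) whose variations $V=(\xi,\pi):=\partial_\varepsilon(x,\lambda)|_{\varepsilon=0}$ have the following properties.*

*(i) Each $V$ satisfies $\xi(0)=0$ or $\pi(1)=\nabla^2\varphi[1]\xi(1)$.*

*(ii) For all $t\in[0,1]$ and $Z\in\mathbb R^{2n_x}$ we have $|\Psi'(\hat X(t))Z|\le\Gamma\sum_V|V(t)^\top JZ|$.*

*Proof* Since $\partial_\lambda\zeta\,\gamma'^\top=-I$, the set $\mathcal M:=\{\gamma=0,\ \zeta=0\}$ is a manifold of dimension $2n_0$, where $n_0:=n_x-mn_y$. By Lemma 1, $\Lambda\circ\Phi_{t-1}$ maps a neighborhood of $\hat X(1)$ in $\mathcal M$ diffeomorphically onto a neighborhood of $\hat X(t)$ in $\mathcal M$, with inverse $\Lambda\circ\Phi_{1-t}$. It turns every smooth curve in $\mathcal M$ through $\hat X(1)$ into a family of extremals. The resulting variations form a space $\mathcal V$ of dimension $2n_0$, and $V\mapsto V(t)$ is an isomorphism onto the tangent space of $\mathcal M$ at $\hat X(t)$.

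Let $\mathcal V_0\subset\mathcal V$ be defined by $\xi(0)=0$. It is isomorphic to $\ker\partial_\lambda\zeta(\hat X(0))$ and has dimension $n_0$. Let $\mathcal V_1$ consist of the variations generated by curves in $\{(x,\nabla\varphi(x)):\gamma(x)=0\}$. By (22), this set is a submanifold of $\mathcal M$ through $\hat X(1)$, so $\dim\mathcal V_1=n_0$.

Let $V\in\mathcal V_0\cap\mathcal V_1$. Applying $\Phi_{t-1}$ to its generating curve gives a family of solutions of $\dot x=f$, $g_m=0$ and (3) through $(\hat x,\hat w,\bar\lambda,\hat\eta)$. Its variation $(\xi,\omega,\bar\pi,\chi)$ solves the linearization of these equations, with the same $\xi$ as in $V$. The linearized equations give

$$
\frac d{dt}(\bar\pi^\top\xi)=-(\xi,\omega)^\top\nabla^2_{(x,w)}\bar{\mathcal H}[t](\xi,\omega),\qquad \xi(0)=0,\qquad\bar\pi(1)=\nabla^2\varphi[1]\xi(1).
$$

Thus $\mathcal P(\xi,\omega)=0$. Coercivity implies $\omega=0$ and $\xi=0$, and hence $V(1)=0$. Therefore $\mathcal V=\mathcal V_0\oplus\mathcal V_1$, and bases of the two subspaces satisfy (i).

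At $\hat X(t)$ we have $\gamma=0$ and $\zeta=0$. Using $\Lambda\circ\Lambda=\Lambda$, we obtain for $Z=(Z_x,Z_\lambda)$

$$
\Psi'Z=\Lambda'\big(Z+J\zeta'^\top\gamma'Z_x\big).
$$

If $JZ$ is orthogonal to the tangent space of $\mathcal M$, then $Z=(0,\gamma'^\top\sigma)+J\zeta'^\top\tau$ for some $\sigma,\tau$. In this case $\gamma'Z_x=\gamma'\partial_\lambda\zeta^\top\tau=-\tau$, so $\Psi'Z=\Lambda'(0,\gamma'^\top\sigma)=0$. Hence $\Psi'Z$ depends only on the tangential part of $JZ$. The vectors $V(t)$ form a basis of the tangent space that is continuous in $t$, and (ii) follows by compactness. □

**Proof of Theorem 1**

*Step 1: part (a).* By (14) and Lemmas 3(i) and 4, Proposition 2 applies at $\bar\Xi=(\hat w,\hat\eta)$ in the maximum norm, with $\delta$ and $\vartheta$ independent of $h$. We obtain a zero $(w_h,\eta_h)=(\hat w,\hat\eta)+O(h)$ of $\mathcal T$. By (14), the surjectivity of $\partial_wG$ and inequality (20) persist at this point. It therefore yields a strict local minimizer of (DOCP) with unique multipliers, where $\eta_h=(\mathcal I^*)^m\mu_h$. Gronwall's lemma gives (11) with $\rho=1$, as well as $x_n=\hat x(t_n)+O(h)$.

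For $n<N$ let $\Theta_h:=(x_n,w_h,\eta_h,0)$, with the stage functions restricted to $i\ge n$. Since $\mathcal I^*$ does not depend on $n$, (7) gives

$$
\nabla\mathcal L(\Theta_h)=(\lambda_n,0,0,x_N). \tag{23}
$$

By (16), $(x_n,\lambda_n)$ is a shift of $(x_n,\nabla_xL(\Theta_h))$. By (14) and Lemma 3(i), the latter point equals $(\hat x(t_n),\bar\lambda(t_n))+O(h)$. For $n=N$ we have $\lambda_N=\bar\lambda(1)+O(h)$ directly. As $\Psi$ is smooth and invariant under shifts, $\tilde X_n$ is well defined and equals $\hat X(t_n)+O(h)$. Since $W(\hat X)=\hat w$ and $M(\hat X)=\hat\mu$, part (a) follows.

*Step 2: normalization.* From now on, compatibility holds and $\rho,\kappa$ are as in (b). For $m\ge1$ we add $g(x)^\top\zeta_0(x,\nabla\varphi(x))$ to $\varphi$. As in Remark 1(i), this preserves the assumptions and gives (22). Since $x_N=z_{N-1}^s$, the objective of (DOCP) does not change on the feasible set.

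With $\sigma_0:=\zeta_0(x_N,\nabla\varphi(x_N))$, the multiplier $\lambda_N$ changes by $g'(x_N)^\top\sigma_0$ and $\mu_{N-1}^s$ by $-\sigma_0/(hb_s)$. By (6) and $a_{sj}=b_j$, all other multipliers stay the same. So do the points $\tilde X_i$. We may therefore assume (22), which implies $\hat\lambda(1)=\nabla\varphi[1]$ and $\alpha(0)=0$ in Lemma 3.

*Step 3: the stage values.* Along $(\hat x,\bar\lambda)$ we have $\zeta_{m-1}=\hat\eta$, $-\dot\zeta_l=\zeta_{l-1}$ and $\zeta_{-1}=\hat\mu$, and $\zeta$ vanishes at $t=1$. Thus $\hat\eta$ is obtained from $\hat\mu$ by integrating $m$ times over $[t,1]$. By (17), $(\mathcal I^*)^m\hat\mu=\hat\eta+O(h)$. Hence $(\hat w,(\mathcal I^*)^m\hat\mu)$ lies in the ball of Proposition 2, and Lemma 3(ii) for the constant family gives

$$
\|w_h-\hat w\|_\infty+\|\eta_h-(\mathcal I^*)^m\hat\mu\|_\infty\le\Gamma h^\rho .
$$

With (17) and Gronwall's lemma we obtain (11), the bound $\delta x_n:=x_n-\hat x(t_n)=O(h^\rho)$ for $n\le N$, and

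$$
\Theta_h-\Theta(0)=O(h^\rho)\qquad\text{for all }n<N. \tag{24}
$$

For $n=0$, formula (19) gives $L(\Theta(0))=\varphi(\hat x(1))+O(h^p)$, while $L(\Theta_h)=\varphi(x_N)$. The two arguments differ only in $(w,\eta)$, and $\mathcal T(w_h,\eta_h)=0$. So the two values differ by $O(h^{2\rho})$, which proves the estimate for the objective.

*Step 4: the grid values.* Fix $n<N$ and one of the families of Lemma 5, with variation $V=(\xi,\pi)$. Put $\sigma(\varepsilon):=\Sigma(\mathcal I^*)^m\mu(\cdot;\varepsilon)$. By (16), $\sigma(0)$ and $\sigma'(0)$ are bounded. Hence the function

$$
\tilde L(\Theta):=L(\Theta)+\sigma(0)^\top\gamma(x)=\mathcal L(\Theta)-(\Sigma\eta-\sigma(0))^\top\gamma(x)
$$

is uniformly smooth. Since $\gamma$ vanishes along extremals,

$$
\nabla\tilde L(\Theta(\varepsilon))=\Big(\lambda(t_n;\varepsilon)-\gamma'(x(t_n;\varepsilon))^\top(\sigma(\varepsilon)-\sigma(0)),\ 0,\ 0,\ x(1;\varepsilon)\Big)+E(\varepsilon). \tag{25}
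$$

Let $\lambda_n^*:=\nabla_x\tilde L(\Theta_h)$. By (23), $(x_n,\lambda_n^*)$ is a shift of $(x_n,\lambda_n)$. By (14), (24) and (25), $\delta\lambda_n:=\lambda_n^*-\hat\lambda(t_n)=O(h^\rho)$.

The vector $\Theta'(0)$ is bounded. Taylor's formula, (24) and the symmetry of the Hessian therefore give

$$
\big\langle\nabla\tilde L(\Theta_h)-\nabla\tilde L(\Theta(0)),\Theta'(0)\big\rangle
=\Big\langle\frac d{d\varepsilon}\nabla\tilde L(\Theta(\varepsilon))\Big|_{\varepsilon=0},\ \Theta_h-\Theta(0)\Big\rangle+O(h^{2\rho}).
$$

By (23), (25) and Lemma 3(ii), the left side equals

$$
\xi(t_n)^\top\delta\lambda_n-\sigma'(0)^\top\gamma(x_n)+\alpha'(0)^\top\delta x_N+O(h^p).
$$

The $\alpha$-component of $\Theta_h-\Theta(0)$ is zero and $E'(0)=O(h^\rho)$, so the right side equals

$$
\pi(t_n)^\top\delta x_n-\sigma'(0)^\top\gamma'[t_n]\delta x_n+O(h^{2\rho}).
$$

The terms with $\sigma'(0)$ cancel up to $O(h^{2\rho})$. With $Z_n:=(\delta x_n,\delta\lambda_n)$ we arrive at

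$$
V(t_n)^\top JZ_n=\xi(t_n)^\top\delta\lambda_n-\pi(t_n)^\top\delta x_n=-\alpha'(0)^\top\delta x_N+O(h^\kappa). \tag{26}
$$

Because $\alpha'(0)=\pi(1)-\nabla^2\varphi[1]\xi(1)$, this also holds for $n=N$ with $\lambda_N^*:=\nabla\varphi(x_N)$.

By Lemma 5(i), either $\alpha'(0)=0$ or $\xi(0)=0$. In the second case the left side of (26) vanishes for $n=0$. In both cases $\alpha'(0)^\top\delta x_N=O(h^\kappa)$, and so $V(t_n)^\top JZ_n=O(h^\kappa)$ for all $n$. Lemma 5(ii) now yields

$$
\tilde X_n=\Psi(\hat X(t_n)+Z_n)=\hat X(t_n)+\Psi'(\hat X(t_n))Z_n+O(h^{2\rho})=\hat X(t_n)+O(h^\kappa).
$$

The remaining estimates in (12) follow from the smoothness of $W$ and $M$. □

## 6 Examples

In both examples (DOCP) can be solved in closed form. All initial values are zero, and $t$ is regarded as a component of the last block of the state.

**Example 1** *Let $m\ge1$, and take any scheme satisfying our assumptions, with $p,q,r$ maximal. Then neither exponent in Theorem 1(b) can be increased.*

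Put $\psi(t)=t^{q+1}$, $\hat y=\psi^{(m)}$ and $\hat u(t)=-\int_t^1\tau^r\,d\tau$. We minimize $v_{m+2}(1)$ subject to

$$
\begin{gathered}
\dot v_1=y,\qquad \dot v_l=v_{l-1}\quad(2\le l\le m),\qquad 0=v_m-\psi(t),\\
\dot v_{m+1}=u,\qquad \dot v_{m+2}=\tfrac12u^2+t^rv_{m+1},\qquad \dot v_{m+3}=(y-\hat y(t))^2+(u-\hat u(t))^2 .
\end{gathered}
$$

The last three states belong to the first block. The solution is $(\hat y,\hat u)$, with $\hat v_{m+3}=0$, and $\mathcal P=\|\omega_u\|_{L_2}^2$. One finds $\zeta_{m-l}=-\lambda_{v_l}$ for $l=1,\dots,m$. Hence compatibility holds, and $\Psi$ changes no state other than $v_1,\dots,v_m$. The discrete solution is

$$
y_h=\mathcal D^m\psi,\qquad u_h=-\mathcal I^*(t^r),\qquad v_{m+3,N}=\|w_h-\hat w\|_2^2 .
$$

Summing $D(r)$ over $j$ shows that the quadrature is exact for degree $r$. Therefore

$$
u_i^j-\hat u(t_i^j)=h^{r+1}\Big(\frac{1-c_j^{r+1}}{r+1}-\sum_k\frac{b_ka_{kj}}{b_j}c_k^r\Big).
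$$

The bracket is non-zero for some $j$, because $D(r+1)$ fails. If $r=0$, this is an error of exact order $\rho=1$.

Let $r\ge1$. By $C(q)$, we have $\mathcal D\psi=\dot\psi+h^qd$ in every step, where $d:=A^{-1}c^{q+1}-(q+1)c^q$. Moreover, $d\neq0$ because $C(q+1)$ fails. With $B:=A^{-1}(I-\mathbf 1e_s^\top)$, formula (15) gives

$$
(y_h-\hat y)_i=h^{q+1-m}B^{m-1}d\qquad\text{for }i\ge m-1 .
$$

From $b^\top A^{-1}=e_s^\top$ and (18) we get $b^\top B=0$ and $b^\top d=0$. The kernel of $B$ is spanned by $\mathbf 1\notin b^\perp$. Thus $B$ maps $b^\perp$ injectively into itself, and $B^{m-1}d\ne0$.

A stiffly accurate scheme with $C(q)$ has order $p\ge q$, so $\rho=\min\{q+1-m,r+1\}$. In all cases we conclude that

$$
\|w_h-\hat w\|_2\ge\Gamma^{-1}h^\rho,\qquad v_{m+3,N}\ge\Gamma^{-1}h^{2\rho}.
$$

Finally, the order cannot exceed $p$, since we may append a decoupled, uncontrolled ODE on which the scheme has exact order $p$.

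**Example 2** *Let $m=2$. Without compatibility, the exponent $\rho=1$ in Theorem 1(a) cannot be increased for any scheme satisfying our assumptions.*

Consider

$$
\dot v_1=y,\quad \dot v_2=u,\quad \dot v_3=v_1,\quad \dot v_4=v_2,\quad \dot v_5=\tfrac12u^2,\qquad 0=v_3-tv_4,
$$

with blocks $(v_1,v_2,v_5)$ and $(v_3,v_4,t)$. Here $g_1=v_1-v_4-tv_2$, and we take $\varphi=v_5+g_1$. The solution is $\hat w=0$, and coercivity holds by Remark 1(i).

At discrete feasible points, $v_1=\mathcal D(tv_4)$ and $v_2=\mathcal Dv_4$. Hence

$$
g_1(x_N)=\big(\mathcal D((t-1)v_4)-v_4\big)_{N-1}^s .
$$

In the last step, $v_4$ has the stage values $v_{4,N-1}\mathbf 1+hv_{2,N-1}c+h^2A^2u_{N-1}$. The contributions of $v_{4,N-1}$ and $v_{2,N-1}$ cancel, because $A^{-1}c=\mathbf 1$ and $A^{-1}c^2=2c$. This leaves

$$
g_1(x_N)=h^2\tilde d^\top u_{N-1},\qquad \tilde d^\top:=\big(e_s^\top A^{-1}\operatorname{diag}(c-\mathbf 1)-e_s^\top\big)A^2 .
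$$

The row vector in parentheses has last entry $-1$, so $\tilde d\ne0$. The discrete objective is $\frac12\|u\|_2^2+h^2\tilde d^\top u_{N-1}$. Its unique minimizer vanishes except in the last step, where $u_{N-1}^j=-h\tilde d_j/b_j$.

So the control error has exact order one. The optimal value is $-\frac12h^3\sum_j\tilde d_j^2/b_j$, and (12) fails for every $\kappa>3$, however large $p,q,r$ are. The modification (13) removes this loss of order.

## 7 Conclusions

For smooth, coercive problems without inequality constraints, the discretization of [15] converges for Hessenberg DAEs of any index. Beyond index 1 we require a stiffly accurate scheme with an invertible matrix, positive weights and stage order at least $m$. For index 2, the Radau IIA and Lobatto IIIC schemes keep their classical order, which answers the question raised in [15]. From index 3 on, the optimizer can exploit the violation of the hidden constraints at the final time. Once the terminal cost is corrected, the post-processed solution has order $\min\{p,2(q+1-m),2(r+1)\}$, and for index at least 2 this order is sharp. Inequality constraints, terminal constraints, and higher index DAEs that are not in Hessenberg form are not covered by our analysis.

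## Appendix 1: Taylor expansions

We prove Lemma 2. For $m=0$ we have $R=0$, so let $m\ge1$. Fix a step $i$ and put $i_0:=\max\{n,i-m\}$. The steps $i_0,\dots,i$ can be written as a single Runge–Kutta step

$$
z=\bar x+h\mathcal Af(z,w),\qquad \bar x:=x_{i_0},
$$

where $\mathcal A$ is one of $m+1$ fixed invertible matrices. Let $\tau:=\mathcal A\mathbf 1$, so that the stages belong to the times $t_{i_0}+h\tau$. By $C(m)$ and stiff accuracy, $\mathcal A\tau^{l-1}=\tau^l/l$ for $l\le m$.

We regard $h$, $\bar x$ and the finitely many stage values $w$ as independent variables. They range over a fixed compact set on which $|h|$ is small and $(\bar x,w)$ is close to $(\hat x(t),\hat w(t))$ for some $t$. There $z$ is a smooth function of $(h,\bar x,w)$, also at $h=0$. We claim that

$$
g(z)=\sum_{l=0}^{m-1}\frac{(h\tau)^l}{l!}g_l(\bar x)+h^m\mathcal A^mg_m(\bar x,w)+O(h^{m+1}). \tag{27}
$$

Let $\bar w$ be one of the stage values of $w$. Denote by $\bar z$ the stage values, and by $x(\cdot)$ the exact solution of $\dot x=f(x,\bar w)$, $x(0)=\bar x$, for this constant input. The values $x(h\tau)$ satisfy the stage equations up to $O(h^{m+1})$, so $\bar z=x(h\tau)+O(h^{m+1})$. For $l\le m$, the $l$-th derivative of $g(x(\cdot))$ is $g_l$. Since $\mathcal A^m\mathbf 1=\tau^m/m!$, this proves (27) for $(\bar z,\bar w)$.

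Now put $e:=z-\bar z=O(h)$. By (1), we have for $l\ge2$

$$
|e_{[l]}|+\dots+|e_{[m]}|\le\Gamma|h|\big(|e_{[l-1]}|+\dots+|e_{[m]}|\big).
$$

By induction, $e_{[l]}=O(h^l)$. The mean value theorem then gives

$$
\begin{aligned}
e_{[1]}&=h\mathcal A\big(f_{[1]}(\bar x,w)-f_{[1]}(\bar x,\bar w)\big)+O(h^2),\\
e_{[l]}&=h\mathcal A\,\frac{\partial f_{[l]}}{\partial x_{[l-1]}}(\bar x)\,e_{[l-1]}+O(h^{l+1}),\qquad 2\le l\le m .
\end{aligned}
$$

The Jacobians at $\bar x$ commute with $\mathcal A$, which acts on the stage index. With (2) we obtain

$$
g(z)-g(\bar z)=h^m\mathcal A^m\big(g_m(\bar x,w)-g_m(\bar x,\bar w)\big)+O(h^{m+1}).
$$

This proves (27). By Taylor's formula with integral remainder, the error term in (27) is $h^{m+1}$ times a smooth function of $(h,\bar x,w)$.

It remains to apply $\mathcal D^m$. By (15), $(\mathcal D^mv)_i$ depends only on the steps $i_0,\dots,i$ and is the last block of $(h\mathcal A)^{-m}v$. If $i_0=n$, the sum in (27) equals $\Pi\gamma(x_n)$ and cancels in $G$. Otherwise $i>n+m$. By $C(m)$, the operator $\mathcal D$ differentiates polynomials of degree at most $m$ exactly in all steps after the first. Hence $\mathcal D^m$ annihilates both the sum and $\Pi\gamma(x_n)$ in step $i$.

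In both cases, $G_i-g_m(\bar x,w_i)$ is $h$ times a smooth function of $(h,\bar x,w)$. The same holds for $g_m(z_i,w_i)-g_m(\bar x,w_i)$. Thus

$$
G_i=g_m(z_i,w_i)+h\,R_{i-i_0}(h,x_{i_0},w_{i_0},\dots,w_i)
$$

with fixed smooth functions $R_0,\dots,R_m$. Each involves at most $m+1$ consecutive steps, and the grid values depend uniformly smoothly on the initial value and on $w$. Therefore $R$ is uniformly smooth. □
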